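# Stochastic Point Sets Are as Hard as the Worst Case for Euclidean Bipartite Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Gattani, Raghvendra and Shirzadian accelerated the Hungarian method for two sets of $n$ points sampled from one unknown distribution, and asked whether arbitrary inputs also admit a sub-quadratic algorithm. We show that the two questions coincide when the dimension is an arbitrary constant and the precision is polynomial in $n$. If such samples can be matched in $O(n^{2-\varepsilon})$ time in every fixed dimension, then arbitrary point sets can be matched in $n^{2-\Omega(\varepsilon^2)}$ time in every fixed dimension.

The proof shows that both problems are equivalent to bichromatic closest pair. One direction is a worst-case to average-case reduction. The other reduces exact minimum-cost matching, for any polynomially bounded integer costs, to a static weighted closest pair test. As a consequence, we obtain a truly sub-quadratic exact algorithm for the earth mover's distance in Hamming space of dimension $O(\log n)$.

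## 1 Introduction

Let $A$ and $B$ consist of $n$ independent samples from distributions $\mu$ and $\nu$ on $\mathbb R^d$. The empirical 1-Wasserstein distance is
$$\frac1n\min_M\sum_{(a,b)\in M}\|a-b\|,$$
where $M$ ranges over the perfect matchings of $A$ and $B$. When $\mu=\nu$, we call $A$ and $B$ *stochastic point sets*. This is the null hypothesis of a two-sample test. It also appears to be the easiest case computationally, since the two sets are well mixed and almost all matching edges are short. We ask how much an algorithm can gain from this structure.

**Related Work.** Let $\Phi(n)$ be the time per operation of a dynamic weighted nearest neighbor structure. The Hungarian method takes $\tilde O(n^2\Phi(n))$ time [1, 18]. For polynomially bounded integer costs, scaling takes $\tilde O(n^{3/2}\Phi(n))$ time [17], and minimum-cost flow on the complete graph takes $n^{2+o(1)}$ time [9]. For stochastic point sets of spread $\Delta$, Gattani et al. [11] obtained expected time $\tilde O(n^{2-1/(2d)}\Phi(n)\log\Delta)$. Raghvendra et al. [14] extended this analysis. None of these bounds has an exponent that stays below 2 as $d$ grows. The same is true of the classical bounds for bichromatic closest pair [2].

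Rohatgi [15] reduced closest pair to worst-case matching. His instances are not samples from a common distribution. Beretta et al. [4] reduced approximate matching to approximate closest pair, which does not give exact solutions. Blikstad et al. [5] solved matching with near-linearly many oracle queries by cutting planes, but their computation between queries is not sub-quadratic.

**Our Results.** For constants $d$ and $C$, consider three problems on multisets $A,B\subset\{0,\dots,n^C\}^d$ of size $n$.

- *Closest pair:* compute $\min_{a\in A,b\in B}\|a-b\|^2$.
- *Worst-case matching:* find a perfect matching whose Euclidean cost is within an additive 1 of the optimum. By scaling, this covers every inverse-polynomial error.
- *Stochastic matching:* do the same when $A$ and $B$ are i.i.d. samples from one unknown distribution.

Define $\alpha_{\rm cp}$, $\alpha_{\rm wc}$ and $\alpha_{\rm iid}$, respectively, as the infimum of all $\alpha$ such that the problem has an $O(n^\alpha)$ time algorithm for every $d$ and $C$. Algorithms must succeed with probability $2/3$. For the third problem, this probability includes the samples.

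**Theorem 1.1.** $\ \alpha_{\rm cp}\le\alpha_{\rm iid}\le\alpha_{\rm wc}\le 2-(2-\alpha_{\rm cp})^2/108$. *In particular, either all three exponents equal 2 or none does.*

The middle inequality is trivial. The last follows from a reduction that uses no geometry. For a cost function $c$, a *threshold test of size $s$* receives at most $s$ points from each of $A$ and $B$, with integer weights $w$ bounded by $n^{O(1)}$. It decides whether some pair satisfies $c(a,b)\le w(a)+w(b)$.

**Theorem 1.2.** *Let $c:A\times B\to\{0,\dots,n^{O(1)}\}$ be computable in $n^{o(1)}$ time, and fix $\varepsilon\in(0,1)$. Suppose threshold tests of size $s=\Omega(n^{\varepsilon/54})$ take $s^{2-\varepsilon+o(1)}$ time. Then an exact minimum-cost perfect matching can be computed, with high probability, in $n^{2-\varepsilon^2/108+o(1)}$ time.*

**Corollary 1.3.** *(i) For every constant $\kappa\ge1$, an exact minimum-cost matching under Hamming distance in $\{0,1\}^{\kappa\log n}$ can be computed in randomized time $n^{2-\Omega(1/\kappa^4)}$. (ii) Under the Strong Exponential Time Hypothesis (SETH), stochastic matching in dimension $2^{O(\log^*n)}$ requires $n^{2-o(1)}$ time.*

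The reduction to stochastic point sets increases the dimension by a large constant. It therefore says nothing about the plane. We also do not treat real coordinates of unbounded precision.

**Our Approach.** To reduce closest pair to stochastic matching, we place the two sides of the instance in two distant clusters. The random imbalance of the samples forces some edges to cross between the clusters. Those edges minimize distance corrected by the dual weights, so sampling noise in the dual weights would normally hide the closest pair. We remove this noise with a *conductor*: a point set of polynomial diameter on which the optimal dual weights of a random instance vary only polylogarithmically. Its analysis adapts the contour argument for the random-field Ising model [10].

Theorem 1.2 has two steps. First, we grow a sparse graph one edge at a time inside an incremental interior point method [6, 8], using $n^{1+o(1)}$ nearest neighbor operations. These operations are adaptive, so they cannot be batched. Second, we show that a static test nevertheless supports them in sublinear amortized time. Once a small set of popular points is set aside, deletions can exhaust the precomputed neighbor lists of only a few query points.

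## 2 Preliminaries

Direct every edge from $A$ to $B$. For dual weights $y$, write $\nabla y(a,b)=y(b)-y(a)$, and let $s_y=c-\nabla y$ be the *slack*. If $s_y\ge0$ on $A\times B$, then $\sum_By-\sum_Ay$ is at most the optimal cost. Write $\operatorname{osc}f=\max f-\min f$. Throughout, $n$ is sufficiently large. Lemma 2.2 is quoted, and the other lemmas in this section are proved in the Appendix.

**Nearest Neighbor Operations.** We maintain any number of initially empty weighted subsets of $A$ and of $B$. An operation inserts a point, deletes a point, or queries one set with a point from the other side. A query returns the element minimizing cost plus weight. Weights are polynomially bounded and need not be integers.

**Lemma 2.1.** *Under the hypothesis of Theorem 1.2, any polynomially long adaptive sequence of operations can be executed, with high probability, in amortized time $n^{1-\varepsilon^2/108+o(1)}$.*

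**Minimum-Ratio Cycles.** Consider a multigraph with at most $n^2$ edges, polynomially bounded lengths $\ell_e>0$ and gradients $g_e$, and a flow $f$. For a circulation $\Delta$, put $\|\Delta\|=\sum_e\ell_e|\Delta_e|$.

**Lemma 2.2** (Chen et al. [8, Section 3]). *There are $\chi=n^{o(1)}$ and a deterministic solver with the following properties for parameters $\theta,\eta\ge n^{-o(1)}$. Each call does one of two things.*

- *It certifies that $g^\top\Delta\ge-\chi\theta\|\Delta\|$ for all circulations $\Delta$.*
- *It adds to $f$ a circulation with $g^\top\Delta=-\theta\eta$ and $\|\Delta\|\le\eta$, and reports some edges with their flows.*

*After each call, every $f_e$ is within $\eta/\ell_e$ of its last reported or initial value. Reported edges may receive new lengths and gradients, and edges may be inserted with zero flow. The amortized time and number of reports per initial edge, insertion or call are at most $\chi$.*

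As in [8], fixed-point arithmetic with polylogarithmically many bits suffices. We suppress the rounding errors.

**Covers.** A *cover* makes each vertex a member of $O(\log^{1/3}n)$ *clusters*. It gives each member $v$ of a cluster $X$ a value $z_X(v)$. A pair is *covered* if its vertices share a cluster. A *revision* changes the clusters or values of one vertex.

**Lemma 2.3.** *There is $\Lambda=n^{o(1)}$ such that the following holds for all positive integers $N,Q\le n$. Let an initially empty multigraph on $A\cup B$, with edge labels $g_e$, evolve in rounds. Each round inserts at most one edge, on a currently uncovered pair. It then deletes some edges and changes some labels, each by at most $2Q^2$. Suppose that after each round some $y$ is* consistent*, meaning that $|g_e-\nabla y(e)|\le1/\Lambda$ on all edges. Then we can maintain a cover, which consists of singletons until the first insertion, such that after every round:*

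1. *$\operatorname{osc}(z_X-y)\le1/10$ on every cluster $X$, for every consistent $y$;*
2. *the number of insertions is at most $\Lambda(nN+\text{number of deletions})$;*
3. *$u$ edge updates have caused $(\Lambda Q)^{O(1)}(n+u/N)$ revisions and taken $(\Lambda Q)^{O(1)}(nN+u)$ time.*

**Conductors.** Let $K$ be a large constant power of four, and let $\ell$ be a power of two. The *cells* are the elements of $\Omega=\{1,\dots,\ell\}^3$. Cell $z$ consists of $K$ *atoms*, which form a regular simplex of side 1 centered at $z/\sqrt K\in\mathbb R^3$. Each residue class of $z$ modulo $K$ has its own additional coordinates for these simplices. The resulting point set $T$ is a *conductor*.

Each simplex has squared circumradius $(1-1/K)/2$. Hence distinct atoms are at distance at least 1, and at distance exactly 1 when their cells are equal or adjacent.

A *block* is a dyadic subcube of $\Omega$. For functions $q,\hat q$ on the atoms, call $\hat q$ *close to* $q$ if $\hat q(T)=0$ and $\sum_{x\in\beta}|\hat q(x)-q(x)|\le4b^{7/4}$ for every block $\beta$ of side $b$.

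**Lemma 2.4.** *Let $n^{\Omega(1)}\le\ell\le n$. Let the values $q(x)$ be independent, each a difference of two independent Poisson variables of mean 1. There is $\rho=\log^{O(1)}n$ such that the following holds with probability $1-O(n^{-4})$. For every $\hat q$ close to $q$, every 1-Lipschitz function $f$ on $T$ that maximizes $\langle\hat q,f\rangle$ has $\operatorname{osc}f\le\rho$.*

**Positive Pairs.** The *positive pair* problem asks whether two lists of $m$ integer vectors contain $u$ and $v$, one from each list, with $\langle u,v\rangle>0$. Closest pair reduces to it by binary search and the usual lifting. Conversely, normalizing the nonzero vectors and rounding them to polynomial precision reduces it to closest pair.

**Lemma 2.5.** *Fix $C$ and $\gamma\in(0,1)$. A positive pair instance of dimension $d=m^{o(1)}$ with entries bounded by $m^C$ reduces to at most $m^\gamma$ instances of dimension $O(d^2)$ with entries bounded by $m^\gamma$. Each is constructed in $m^{1+o(1)}$ time.*

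## 3 Algorithm

This section proves Theorem 1.2. The algorithm runs in phases. A phase receives a perfect matching $M_0$ and an upper bound on $c(M_0)-\mathrm{OPT}$, and it reduces that bound by a factor $0.95$. After $O(\log n)$ phases the bound is below 1, so the matching is optimal.

For a sufficiently large constant $c_0$, set
$$Q=\lceil\Lambda\log^3n\rceil,\quad \theta=\frac1{\chi\Lambda Q},\quad \eta=\frac{\theta}{100Q},\quad N=\lceil(\chi\Lambda Q)^{c_0}\rceil,\quad G=nN^2.$$
Within a phase, rescale the costs so that the given bound equals $G$. Put $R=4(G+n\max c)$ and $\delta=1/(2Rn^2)$. The *scales* are $r_i=40R/2^i$ for $0\le i\le S$, where $S=O(\log n)$ is the first index with $r_S<1/4$.

**Network.** We maintain a multigraph $H$, initially $M_0$ with one unit of flow on each edge. An extra vertex $o$ has an *auxiliary* edge to every point, initially with zero flow. For $e\in H$, put $x_e=f_e+\delta$. An edge may be *locked* at a scale $r(e)$. The potential is
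$$\Psi=\sum_{e\in H}(c_ef_e-\ln x_e)+\sum_{e\text{ locked}}\frac1{r(e)x_e}+\sum_{e\text{ auxiliary}}\sqrt{1+R^2f_e^2}.$$

The solver receives as $g_e$ the partial derivative of $\Psi$ at the last reported flow. Write $\tilde x_e$ for the last reported value of $x_e$. The lengths are $\ell_e=1/\tilde x_e$ on $H$ and $\ell_e=R$ on auxiliary edges.

**Stabilize procedure.** Call the solver until it returns a certificate. Whenever a locked edge is reported with $\tilde x_e\le1/(Qr(e))$, unlock it permanently.

**Violations.** For each $i\ge1$, apply Lemma 2.3 to the edges locked at scale $r_i$, with labels $g_e/r_i$. At scale $r_0$, use one cluster containing all points, with all values zero. A pair $(a,b)$ is an *$i$-violation* if it is uncovered at scale $r_{i+1}$ and lies in a cluster $X$ at scale $r_i$ with
$$c(a,b)-r_i\nabla z_X(a,b)\le r_i/5.$$

---

**Algorithm 1** Phase$(M_0)$

1. Stabilize.
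2. While there is an $i$-violation $(a,b)$ for some $i<S$, execute a *round*:
   - Insert a new copy $e$ of $(a,b)$ into $H$, with zero flow.
   - Stabilize. The first time in this round that $e$ is reported with $\tilde x_e\ge1/r_{i+1}$, lock it at scale $r_{i+1}$.
   - Pass the locks, unlocks and label changes to the covers.
3. Return a minimum-cost perfect matching of $H$, computed by [9].

---

### 3.1 Proof of correctness

After stabilization, shortest path duality turns the solver's certificate into weights $y$ with $y(o)=0$ and
$$|g_e-\nabla y(e)|\le\ell_e/(\Lambda Q)\qquad\text{for every edge }e.\tag{1}$$
We use $y$ only in the analysis.

The auxiliary edges give $|y|\le2R$. An edge locked at $r_i$ has $\ell_e\le Qr_i$, so $y/r_i$ is consistent at that scale. Its label stays in an interval of length $Q+Q^2$. Thus the hypotheses of Lemma 2.3 hold. For every cluster $X$ at every scale $r_i$, including $r_0$,
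$$|r_i\nabla z_X(a,b)-\nabla y(a,b)|\le r_i/10\qquad(a,b\in X).\tag{2}$$

Let $W=R\sum_{\rm aux}|f_e|$, and let $Z$ be the sum of the lock terms of $\Psi$. Let $\mathrm{OPT}_H$ be the optimal cost in $H$.

**Lemma 3.1.** *During the first $G/\log^2n$ rounds,*
$$\mathrm{OPT}_H-\mathrm{OPT}+W/4+Z\le(1+o(1))G.\tag{3}$$
*In these rounds there are at most $2G/Q$ unlocks and $4G/(\theta\eta)$ flow updates, and no edge is locked at $r_S$.*

*Proof.* Throughout a flow update, every $f_e$ is within $2\eta/\ell_e$ of its last reported value. Each partial derivative of $\Psi$ is therefore within $50Q\eta\ell_e=\theta\ell_e/2$ of $g_e$. So the update lowers $\Psi$ by at least $\theta\eta/2$.

An unlock lowers $\Psi$ by at least $Q$. An insertion and its lock raise it by $O(\log n)$, for a total of $o(G)$. Initially $\Psi\le\mathrm{OPT}+G+2n$.

The graph $H$ has optimal dual weights bounded by $n\max c\le R/2$. Since $f_e>-\delta$ on $H$, these weights give
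$$c^\top f+W/2\ge\mathrm{OPT}_H-1.\tag{4}$$
Also $\sum_e\ln x_e\le\sum_ex_e\le n+W/R+1$. Hence $\Psi\ge\mathrm{OPT}_H+W/4+Z-n-2$. This proves (3) and bounds the total decrease of $\Psi$ by $2G$, which gives the two counts.

Finally, (3) gives $W\le2R$. Flow conservation then gives $x_e\le4<1/r_S$. ∎

We show below that the phase ends within $G/\log^2n$ rounds. At that point every pair is covered at $r_0$ and uncovered at $r_S$. So it is covered at some $r_i$ and uncovered at $r_{i+1}$. Since it is not a violation, (2) shows that its slack is positive. Thus $y$ is feasible on all of $A\times B$.

By (1) and the formula for $g_e$, we have $\sum_{e\in H}x_es_y(e)\le2|H|+2Z$. Together with $|y|\le2R$, this yields
$$c^\top f\le\mathrm{OPT}+2W+2|H|+2Z.$$
Put $\Gamma=\mathrm{OPT}_H-\mathrm{OPT}$. Inequalities (4) and (3) now give
$$\Gamma\le\tfrac52W+2Z+o(G)\le10(G-\Gamma)+o(G).$$
Therefore $\Gamma\le0.95G$, as required.

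### 3.2 Proof of Efficiency

Consider the first $t\le G/\log^2n$ rounds. By Lemmas 2.3 and 3.1, the number of rounds that lock their edge is at most
$$\Lambda(SnN+2G/Q)=o(G/\log^2n).$$

Now suppose a round treats an $i$-violation and does not lock its edge. At its end $\tilde x_e<1/r_{i+1}$, so (1) gives $s_y(e)\ge0.9r_{i+1}=0.45r_i$. If the cover at $r_i$ had not been revised, (2) would give $s_y(e)\le0.3r_i$. Hence every such round contains a revision.

The covers receive $u=O(\chi G/(\theta\eta))$ updates. For large $c_0$, the number of revisions is
$$(\Lambda Q)^{O(1)}(Sn+u/N)=o(G/\log^2n).$$
Thus $t=o(G/\log^2n)$, and the phase ends before the limit is reached. The solver and the covers take $n^{1+o(1)}$ time.

**Finding violations.** Give the clusters $O(\log n)$-bit identifiers. At each scale, store a vertex's identifiers in $O(\log^{1/3}n)$ slots, padded with different dummy identifiers on $A$ and $B$.

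A *pattern* specifies a bit position and a bit value for every ordered pair of slots. A point of $A$ fits the pattern if the first slot of each pair has the specified bit. A point of $B$ fits it if the second slot of each pair has the opposite bit. A pair is uncovered exactly when both points fit a common pattern. There are $(\log n)^{O(\log^{2/3}n)}=n^{o(1)}$ patterns.

For each cluster $X$ at $r_i$ and each pattern at $r_{i+1}$, store the fitting members of $X$ in two nearest neighbor sets. Use weights $r_iz_X$ on $A$ and $-r_iz_X$ on $B$. Each vertex lies in $n^{o(1)}$ sets, so $n^{o(1)}$ queries find a violation incident on it, if there is one.

Mark every vertex initially and whenever it is revised. Repeatedly examine a marked vertex, and unmark it if it has no violation. Every violation always has a marked endpoint. A phase therefore uses $n^{1+o(1)}$ operations, and Lemma 2.1 completes the proof of Theorem 1.2. ∎

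**The last inequality of Theorem 1.1.** If $\alpha_{\rm cp}=2$, use [9]. Otherwise fix $0<\varepsilon<2-\alpha_{\rm cp}$ and use the costs $\lceil n\|a-b\|\rceil$. A threshold test asks for a pair with
$$w(a)+w(b)\ge0\quad\text{and}\quad(w(a)+w(b))^2-n^2\|a-b\|^2+1>0.$$
Divide and conquer on the sorted weights splits the pairs satisfying the first condition into bicliques. There are $O(2^j)$ of size $O(s/2^j)$ at depth $j$. On each biclique, the second condition is a positive pair problem in constant dimension. Solve bicliques smaller than $s^{1-\varepsilon}$ by brute force and the others by closest pair. The test takes $\tilde O(s^{2-\varepsilon})$ time, so Theorem 1.2 applies. ∎

**Proof of Corollary 1.3(i).** Put $d=\kappa\log n$. If the largest weights of the two sides sum to at least $d$, the threshold test is positive. Otherwise only weights within $d$ of the largest on their side matter. Grouping by weight leaves $(d+1)^2$ closest pair problems.

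Hamming closest pair in dimension $\kappa'\log s$ takes randomized time $s^{2-1/(\sqrt{\kappa'}\,\mathrm{polylog}\,\kappa')}$ [3]. Here $\kappa'=O(\kappa/\varepsilon)$. So Theorem 1.2 applies with $\varepsilon$ a sufficiently small multiple of $\kappa^{-2}$. ∎

## 4 Reduction to Stochastic Point Sets

We now prove $\alpha_{\rm cp}\le\alpha_{\rm iid}$. The notation here is independent of Section 3.

Fix a small $\gamma>0$. By Lemma 2.5, it suffices to solve positive pair instances with entries bounded by $m^\gamma$. Normalize the nonzero vectors to unit vectors $\xi_i$ and $\zeta_j$. Every positive inner product is then at least $m^{-3\gamma}$. Add to each list $m$ *padding* copies of a new unit vector orthogonal to all the others.

**The distribution.** Let $\ell=\Theta(m^{40\gamma})$ be a power of two. Put $\lambda=(\ell-1)/\sqrt{2K}$ and $\delta=\ell^{0.9}$, and let $e_0$ be a new coordinate direction.

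For each $\xi_i$, place a conductor whose cell centers $(1,1,1),\dots,(\ell,1,1)$ run from $-5\lambda e_0$ to $\lambda(-4e_0+\xi_i)$. For each $\zeta_j$, let them run from $5\lambda e_0$ to $\lambda(4e_0+\zeta_j)$. The other two lattice directions and the simplices use additional coordinates. Finally, use $O(1/\gamma)$ further coordinates to translate the conductors by vectors of length at most $\delta$ that are pairwise at least $2\rho$ apart.

Call the two unions of conductors $\mathcal X$ and $\mathcal Y$. The *base* of a conductor consists of its cells in $\{1,\dots,\lceil\delta\rceil\}^3$. Its *tip* is an atom of the cell $(\ell,1,1)$.

Let $n=O(m^{1+120\gamma})$ be the total number of atoms. Let $\mu$ be uniform on the atoms, and draw $A$ and $B$ from $\mu$.

For $s,t\in[0,1]$ and unit vectors $\xi,\zeta$,
$$(10-s-t)^2+\|s\xi-t\zeta\|^2\ge66-2\langle\xi,\zeta\rangle,$$
with equality at $s=t=1$. Put $\tau=\sqrt{66}\,\lambda$. The construction has the following properties.

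- A pair in $\mathcal X\times\mathcal Y$ at distance less than $\tau$ identifies a positive pair.
- The tips $x^*,y^*$ of a positive pair are at distance at most $\tau-\Omega(m^\gamma\delta)$.
- Padding tips on opposite sides are at distance at most $\tau+O(\delta)$.
- Each side has diameter less than $\tau$, and the union of its bases has diameter $O(\delta)$.

**Lemma 4.1.** *Suppose a positive pair exists. With probability $1-o(1)$, every perfect matching of cost at most $\mathrm{OPT}+1$ has an edge between $\mathcal X$ and $\mathcal Y$ shorter than $\tau$.*

*Proof.* Let $q(x)$ be the multiplicity of $x$ in $B$ minus its multiplicity in $A$. By Kantorovich–Rubinstein duality, $\mathrm{OPT}(q)=\max\langle q,f\rangle$ over 1-Lipschitz functions $f$.

Our samples arise from independent Poisson counts by conditioning on an event of probability $\Omega(1/n)$. So with probability $1-o(1)$, every conductor $T$ satisfies Lemma 2.4 and $|q(T)|\le\ell^{1.55}$. With probability $1-o(1)$ we also have $2\le|q(\mathcal Y)|\le\sqrt n\log n$. By symmetry, assume $q(\mathcal Y)>0$.

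Raise every distance between $\mathcal X$ and $\mathcal Y$ to at least $\tau$. The result is still a metric, and we write $\mathrm{OPT}'$ for its optimal costs. It suffices to prove $\mathrm{OPT}'(q)>\mathrm{OPT}(q)+1$.

Put $q'=q+\mathbf 1_{x^*}-\mathbf 1_{y^*}$, and let $f$ be an optimal dual function for $q'$ in the new metric. Then
$$\mathrm{OPT}(q)\le\mathrm{OPT}'(q')+\|x^*-y^*\|,\qquad \mathrm{OPT}'(q)\ge\mathrm{OPT}'(q')+f(y^*)-f(x^*).$$
So it is enough to show that
$$f(y^*)-f(x^*)\ge\tau-O(\delta).\tag{5}$$

Fix an optimal integral transport for $q'$ in the new metric. Along each of its edges, $f$ increases by the length of the edge. Since each side has diameter less than $\tau$, all crossing edges have the same direction. There are $q'(\mathcal Y)\ge1$ of them, counted with multiplicity, and they go from $\mathcal X$ to $\mathcal Y$.

*A comparison inequality.* For a conductor $T$, obtain $q_T$ from $q'|_T$ by subtracting the total $q'(T)$ uniformly over the base. On a block of side $b$, this changes a mass of at most $2\ell^{1.55}\min\{1,b^3/\delta^3\}\le b^{7/4}$. Hence $q_T+\mathbf 1_x-\mathbf 1_{x'}$ is close to $q|_T$ for all $x,x'\in T$.

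Let $f_T$ be a 1-Lipschitz maximizer for $q_T$, normalized so that $|f_T|\le\rho$. Every 1-Lipschitz $g$ on $T$ satisfies
$$\langle q_T,g\rangle\le\langle q_T,f_T\rangle-(\operatorname{osc}g-\rho)_+.\tag{6}$$
To see this, let $x$ and $x'$ maximize and minimize $g$, and let $g'$ be a maximizer for $q_T+\mathbf 1_x-\mathbf 1_{x'}$. Then $\langle q_T,g\rangle+\operatorname{osc}g\le\langle q_T,g'\rangle+\rho\le\langle q_T,f_T\rangle+\rho$.

The conductors are $2\rho$ apart, so the functions $f_T$ combine into a 1-Lipschitz function $F$ on $\mathcal X$. For a number $h$, let $w$ be either $\max\{f-F-h,0\}$ or $\min\{f-F-h,0\}$ on $\mathcal X$, and zero on $\mathcal Y$. Then $F+w$ is 1-Lipschitz on $\mathcal X$, and $w$ does not decrease along transport edges inside $\mathcal X$. If $w$ vanishes on the bases, applying (6) to $F+w$ gives
$$\sum_{T\subset\mathcal X}\Big(\max_T|w|-3\rho\Big)_+\le-\langle q',w\rangle\le\sum_{(x,y)\text{ crossing}}w(x).\tag{7}$$
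The same holds on $\mathcal Y$, with right side $-\sum w(y)$.

*Applying the inequality.* Let $h_{\mathcal X}$ and $h_{\mathcal Y}$ be values of $f$ at a base atom of each side. We apply (7) three times, and symmetrically on $\mathcal Y$.

First, use the minimum with $h=h_{\mathcal X}-O(\delta)$. The right side is nonpositive. Therefore
$$f\ge h_{\mathcal X}-O(\delta)\text{ on }\mathcal X,\qquad f\le h_{\mathcal Y}+O(\delta)\text{ on }\mathcal Y.$$
Since a crossing edge exists, $h_{\mathcal Y}-h_{\mathcal X}\ge\tau-O(\delta)$.

Second, use the maximum with $h=h_{\mathcal X}+O(\delta)$. The right side is $O(\ell\sqrt n\log n)=o(m)$. Thus $f\le h_{\mathcal X}+O(\delta)$ on some padding conductor of $\mathcal X$. Likewise $f\ge h_{\mathcal Y}-O(\delta)$ on some padding conductor of $\mathcal Y$. Comparing their tips gives $h_{\mathcal Y}-h_{\mathcal X}\le\tau+O(\delta)$.

Third, every crossing edge now satisfies $f(x)\le f(y)-\tau\le h_{\mathcal X}+O(\delta)$. Using the maximum with a larger $h=h_{\mathcal X}+O(\delta)$ makes the right side zero. Hence $f\le h_{\mathcal X}+O(\delta)$ on all of $\mathcal X$. Symmetrically, $f\ge h_{\mathcal Y}-O(\delta)$ on all of $\mathcal Y$. This proves (5). ∎

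Multiply the atoms by $n^2$, round them, and translate them into a grid of polynomial size. A solution of the resulting stochastic instance is within 1 of optimal in the original units. Inspecting its crossing edges finds a positive pair with probability at least $2/3-o(1)$, if one exists. We repeat this $O(\log m)$ times.

An $O(n^\alpha)$ algorithm for stochastic matching therefore solves closest pair in $m^{\alpha+O(\gamma)}$ time. Letting $\gamma\to0$ completes the proof of Theorem 1.1. ∎

**Proof of Corollary 1.3(ii).** Under SETH, closest pair with $O(\log m)$-bit coordinates requires $m^{2-o(1)}$ time in dimension $2^{O(\log^*m)}$ [7]. Our reduction applies to these instances and maps dimension $d$ to $O(d^2)$. ∎

**Remark 4.2.** Each atom may be replaced by a ball of inverse-polynomial radius. Then $\mu$ has a density, and the samples have polynomial spread with high probability. So the reduction also applies to exact algorithms whose time depends polylogarithmically on the spread, as in [11].

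## 5 Conclusion

At polynomial precision, sampling both point sets from one distribution permits a dimension-independent saving in the exponent only if arbitrary point sets permit one too. In both cases the obstacle is bichromatic closest pair. Three questions remain open.

- Are the three exponents equal? Our only loss is the quadratic one in Lemma 2.1.
- Can the reduction to stochastic point sets preserve the dimension?
- Does the equivalence extend to exact computation with arbitrary real coordinates?

# Appendix

## A Missing Proofs and Details

### A.1 Nearest Neighbors from Threshold Tests

We prove Lemma 2.1 for one set. Call its elements *columns*, and call the $n$ possible query points *rows*. Put $h_0\approx n^{2/3}$ and $D\approx n^{1-\varepsilon/18}$, both powers of two, and put $J=n^{\varepsilon^2/108}$. We rebuild after every $D$ updates. Columns inserted since the last rebuild stay in a buffer, which every query scans.

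At a rebuild, sort the columns by the fractional parts of their weights. Row $a$ orders the columns by $c(a,b)+\lfloor w(b)\rfloor$, breaking ties by the sorted order. Its first surviving column is a nearest neighbor. We represent a prefix of this order by its last column.

**Listing.** Suppose $r$ rows have given prefixes, each containing at most $pn$ columns of a given subset. We list these columns by the blocking method of [19].

Split the rows and the sorted columns into groups of size $s=\lceil p^{-1/3}\rceil$. For a fixed row and all but one column group, membership in the prefix is an integer threshold on $c(a,b)+\lfloor w(b)\rfloor$. Scan the exceptional group directly, and omit the row from that group's test. Apply a threshold test to every pair of groups, and scan the pairs whose test is positive. At most $rpn$ tests are positive. Up to $n^{o(1)}$ factors, the time is
$$rnp^{\varepsilon/3}+ns.\tag{8}$$

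**Rebuilding.** Start with $P=\emptyset$ and with each row's prefix equal to its entire order. For $h=2D,D,D/2,\dots,h_0$, execute the following stage.

1. Shorten prefixes so that each has at most $4h$ columns outside $P$. Every prefix that is shortened keeps at least $h$ such columns.
2. Add to $P$ all columns lying in at least $2Jh$ prefixes, and no column lying in fewer than $Jh$.

By Chernoff bounds, fresh samples of columns and rows at rate $\Theta(\log n/h_0)$ implement both steps in $\tilde O(n^{4/3})$ time. Each stage adds at most $4n/J$ columns to $P$. At the end, list each row's prefix outside $P$.

**Deletions and queries.** After every $h_0/8$ deletions, use a fresh sample to estimate the number of surviving columns in each shortened prefix. *Flag* every row with at most $h_0/4$ survivors, and no row with at least $h_0/2$.

For newly flagged rows, list the prefixes they had after the first stage. These have at most $8D$ columns, and each is either the entire order or too long to be exhausted before the next rebuild. An unflagged row's prefix is also either the entire order or contains a survivor. So a query is answered correctly by scanning the buffer, $P$, and the row's list. This takes $n^{o(1)}(D+n/J)$ time.

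**Few rows are flagged.** A row last shortened at stage $2D$ is never flagged. Consider a row last shortened at a stage $h<2D$. It had at least $h$ columns outside the set $P$ of that moment, and flagging requires more than $h/2$ of them to be deleted. By the preceding stage, each such column lies in fewer than $4Jh$ prefixes. There are at most $D$ deletions, so at most $8JD$ such rows are flagged. In total, $O(JD\log n)$ rows are flagged between rebuilds.

By (8), the work for one rebuild and the following $D$ updates is, up to $n^{o(1)}$ factors,
$$n^{2-\varepsilon/9}+JDn^{1-\varepsilon^2/54}+(D/h_0)n^{4/3}.$$
Dividing by $D$ gives the claimed bound. Each sample is drawn after the quantities it estimates are fixed, so the analysis holds for adaptive operations. ∎

### A.2 Properties of the Cover

We prove Lemma 2.3 using two known results. For polynomially bounded integer vertex weights $\pi\ge\max\{1,\deg\}$, call $X$ a *$\phi$-expander* if
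$$|E(U,X\setminus U)|\ge\phi\min\{\pi(U),\pi(X\setminus U)\}\qquad\text{for all }U\subset X.$$

- In almost-linear time, a graph can be partitioned into $\phi$-expanders with at most $\beta\pi(V)$ edges between parts, where $\phi=\beta/n^{o(1)}$ [13, Corollary 2.5].
- Under $i$ online deletions from a $\phi$-expander, one can maintain a growing *pruned* set of weight $O(i/\phi)$ whose complement is a $\phi/6$-expander. The total time is $\tilde O(i/\phi^2)$ [16, Theorem 1.3].

For the second statement, pad the degrees to $\pi$ with loops, and prune everything if the deletion limit of [16] is exceeded.

Put $k=2^{\lceil\log^{2/3}n\rceil}$, $L=\lceil\log_k2n\rceil$, $n_j=k^{L-j}$ and $T_j=Nn_{j+1}$. Let $I=\lceil140k\ln n_0\rceil+1$ and $\beta=1/(600I)$. Then $\phi=n^{-o(1)}$ can be fixed independently of $N,Q\le n$. Write $\sigma=1/\Lambda$.

**Levels.** We maintain sets $A\cup B=V_0\supseteq\dots\supseteq V_L$, each with its own edges and its own partition into clusters. Initially only $V_0$ is nonempty, and its clusters are singletons.

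A new edge goes to the deepest level $j$ containing both endpoints. Designate an endpoint outside $V_{j+1}$ as its *anchor* and the other as its *hub*.

An *epoch* of level $j$ is complete after $T_j$ insertions at that level. A vertex that has anchored $N$ edges in the epoch joins $V_{j+1}$ as a singleton. Every new epoch empties all deeper levels and forgets their edges. Hence $|V_j|\le n_j$, and level $L$ receives no edges.

At the start of an epoch, decompose the level's graph with weights $\pi=N+\deg$. During the epoch, prune the clusters under deletions, turning pruned vertices into singletons. Only edges present at the start of the epoch count as internal edges of a cluster.

A *life* of level $j$ ends when the level is emptied, or when it has suffered $\phi T_j/C_1$ deletions in that life. In the latter case, it forgets its edges and begins a new life and epoch with the same vertices. Choose the constant $C_1$ so that the deletions in a life, plus the weight pruned in the current epoch, total at most $T_j/200$.

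**Guests.** Within an epoch, group the edges with hub $v$ into consecutive batches of $3N$. Suppose that, when a batch is completed, more than $2N$ of its edges have anchors in one cluster $X$. Then $v$ becomes a *guest* member of $X$, replacing its previous guest membership at this level. Those edges are its *tethers*.

A tether is lost if it has been deleted or its anchor is pruned. The membership ends when fewer than $N$ tethers remain, or when the epoch ends. Each vertex thus has at most $2(L+1)$ memberships.

In each round we process the insertion, then the deletions, then any completed epoch. Finally we update the values, as follows.

**Values and property 1.** The *residual* of an edge is $g_e-\nabla z_X(e)$. Initialize a new cluster with zero residuals on a breadth-first tree. The tree has depth $O(\log n/\phi)$, so consistency bounds all internal residuals by 1.

For a non-guest $v$, sum the residuals of its internal edges, counting incoming edges positively and outgoing edges negatively. While some such sum exceeds $\sigma\pi(v)$ in absolute value, move $z_X(v)$ by $\sigma$ in the direction of that sum. Each move takes $O(\pi(v))$ time and lowers the sum of squared residuals by at least $\sigma^2\pi(v)$.

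When the moves stop, let $y$ be consistent and put $w=z_X-y$. Then
$$\Big|\sum_{u\sim v}(w(v)-w(u))\Big|\le2\sigma\pi(v).$$
Sum this over a set $U=\{w>t\}$ of at most half the cluster's weight. The total drop of $w$ across the boundary of $U$ is at most $2\sigma\pi(U)$. So at least $\phi\pi(U)/12$ boundary edges have drop at most $24\sigma/\phi$. Lowering $t$ by $24\sigma/\phi$ therefore multiplies $\pi(U)$ by at least $1+\phi/12$. Applying this to both $w$ and $-w$ shows that $\operatorname{osc}w\le\omega=O(\sigma\phi^{-2}\log n)$ on non-guests.

A tether is *touched* when its label or its anchor's value changes. Set a guest's value when it joins, and again whenever all its remaining tethers have been touched since the last setting. Each time, give one remaining tether zero residual. All its tethers then have residual at most $\omega+2\sigma$, and an untouched tether keeps this bound. Including guests, we get $\operatorname{osc}w\le3\omega+6\sigma$. This is at most $1/10$ for a suitable $\Lambda=n^{o(1)}$.

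**Property 2.** We claim that a life has fewer than $I$ complete epochs. The proof adapts the entropy potential of [12].

Fix one of the first $I$ epochs of a life, suppose it is complete, and write $T=T_j$. At its start, $\pi(V_j)\le3IT$. Let $\mathcal P$ be its final partition, with vertices that join $V_j$ later in this life added as singletons. An edge from an earlier epoch of the life that is cut by $\mathcal P$ was deleted, was cut by the decomposition, or has a pruned endpoint. There are at most $T/100$ such edges.

From this epoch's edges we form a multigraph $\mathcal R$ of pairs separated by $\mathcal P$. If a vertex is the hub of fewer than $6N$ edges, put those edges in $\mathcal R$. Otherwise, at least half of its edges lie in disjoint double batches of $6N$ consecutive edges. Each double batch falls into one of two cases.

- Its first batch creates no guest. Then no cluster holds more than $2N$ of that batch's $3N$ anchors, counted with multiplicity. So they contain $N$ disjoint separated pairs.
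- Its first batch creates a guest of $X$. Unless more than $N$ tethers are lost, the membership lasts through the second batch. Since inserted pairs are uncovered, the second batch has no anchor in $X$. Pair $N$ of its anchors with anchors of surviving tethers.

At most $T/100$ edges of the epoch are deleted or have pruned anchors. Hence $|\mathcal R|\ge T/12-T/100$. The graph $\mathcal R$ has maximum degree at most $7N$, and its edges correspond to edge-disjoint paths of inserted edges.

For the analysis, give each of the life's at most $n_j$ vertices a distribution $p_v$, initially concentrated at $v$. After each complete epoch, simultaneously update
$$p_v\leftarrow p_v+\frac1{14N}\sum_{uv\in\mathcal R}(p_u-p_v).$$

Just before the present update, let $\lambda_v$ be the mass of $p_v$ outside the part of $\mathcal P$ containing $v$. An earlier pair within one part left $\sum_v\lambda_v$ unchanged. An earlier pair cut by $\mathcal P$ raised it by at most $1/(7N)$, and its path contains a cut edge. Thus $\sum_v\lambda_v\le T/(700N)$.

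Let $\mathsf H$ denote entropy. By Pinsker's inequality,
$$2\mathsf H\Big(\frac{p_u+p_v}2\Big)-\mathsf H(p_u)-\mathsf H(p_v)\ge\tfrac14\|p_u-p_v\|_1^2\ge1-2\lambda_u-2\lambda_v$$
for every $uv\in\mathcal R$. By concavity, the total entropy grows by at least
$$\frac{|\mathcal R|}{7N}-2\sum_v\lambda_v\ge\frac{n_{j+1}}{140}.$$
The total entropy never exceeds $n_j\ln n_0$. This proves the claim.

Let $l_j$ and $d_j$ count the lives and deletions of level $j$. Since each life has at most $I$ epochs,
$$l_0T_0\le T_0+\frac{C_1d_0}{\phi},\qquad l_{j+1}T_{j+1}\le\frac Ik\,l_jT_j+\frac{C_1d_{j+1}}\phi.$$
Level $j$ receives at most $Il_jT_j$ insertions. We have $T_0\le2nN$ and $(I/k)^L=n^{o(1)}$, so property 2 follows.

**Property 3.** Starting a nonempty epoch takes $T_jn^{o(1)}$ time and $n^{o(1)}T_j/N$ revisions. It contributes at most $IT_j$ to the squared residuals. Apart from initialization, we charge this to the preceding $T_j$ insertions or $\phi T_j/C_1$ deletions.

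A label change adds $O(Q^4)$ to the squared residuals. Hence the sum of $\pi(v)$ over all moves is $(\Lambda Q)^{O(1)}u$. Each move has $\pi(v)\ge N$ and touches at most $N$ tethers. Each resetting of a guest's value is charged to at least $N$ touches.

Finally, promotions to the next level and guest memberships are each charged to at least $N$ insertions, and $O(u/(\phi N))$ vertices are pruned. These bounds give property 3. ∎

### A.3 Properties of the Conductor

We prove Lemma 2.4. Implicit constants in this subsection do not depend on $K$. Put $r=8\sqrt K$. Call a set of cells *linked* if it is connected by steps of $\ell_\infty$-length at most $2r+1$. For $U\subset\Omega$, let $\partial U$ be the set of cells outside $U$ that are adjacent to $U$.

**Bad blocks are sparse.** A block $\beta$ of side $b$ is *bad* if $|q(\beta)|>K^{3/4}b^{7/4}$. A single cell is also bad if fewer than $K/4$ of its atoms have $q\le-1$. Since $\Pr[q(x)\le-1]>1/3$, Chernoff bounds show that a block is bad with probability $e^{-\Omega(\sqrt{Kb})}$. We may therefore assume that no block of side greater than $\log^3n$ is bad.

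Put $W_\beta=Kb^3+|q(\beta)|$ if $\beta$ is bad, and $W_\beta=0$ otherwise. By Cauchy–Schwarz,
$$\mathbb E\,e^{W_\beta/(Kb^3)}\le1+e^{-\Omega(\sqrt{Kb})}.$$

Group the blocks of side $b$ into superblocks of side $(Kb)^5$. For large $K$, the corresponding exponential moment of a superblock's total weight is at most 2. There are at most $n^3e^{O(t)}$ connected families of $t$ superblocks, allowing diagonal adjacency. By a union bound, with probability $1-O(n^{-5})$, each such family has weight $O(Kb^3(t+\log n))$.

A linked set $\Gamma$ meets a connected family of $O(1+r|\Gamma|/(Kb)^5)$ superblocks. Write $\beta^+$ for the parent of $\beta$. Summing over $b$ gives $\rho_0=\log^{O(1)}n$ such that every linked $\Gamma$ satisfies
$$\sum_{\beta:\ \beta^+\cap\Gamma\ne\emptyset}W_\beta\le|\Gamma|+\rho_0.\tag{9}$$
The rest of the proof is deterministic.

**A Hall-type inequality.** Let $\hat q$ be close to $q$. Atoms with $\hat q<0$ are *sources*, with supply $-\hat q$. We claim that
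$$\hat q(U)<\operatorname{supply}(\partial U)\quad\text{whenever $\partial U$ is linked and }|\partial U|\ge\rho_0.\tag{10}$$

Let $u_\beta$ be the fraction of the cells of $\beta$ that lie in $U$. Since $\hat q(T)=0$, telescoping gives
$$\hat q(U)=\sum_{\beta\ne\Omega}\hat q(\beta)(u_\beta-u_{\beta^+}).$$
Suppose $\beta$ has side $b$ and $\beta^+$ contains $e$ boundary edges of $U$. Comparing adjacent children of $\beta^+$ along axis-parallel lines gives $|u_\beta-u_{\beta^+}|\le\min\{1,3e/b^2\}$.

The good blocks of side $b$ therefore contribute $O(K^{3/4}b^{-1/4}|\partial U|)$, and this is summable over dyadic $b$. By (9), the bad blocks contribute at most $2|\partial U|$. So $\hat q(U)=O(K^{3/4}|\partial U|)$.

On the other hand, each good cell has supply at least $K/4-4$. By (9) again, $\operatorname{supply}(\partial U)\ge(K/4-6)|\partial U|$. This proves (10) for large $K$.

**Contours.** Let $f$ be a maximizer for $\hat q$, and fix an optimal transport from the sources to the atoms with $\hat q>0$. Each transport edge $(x,x')$ has $f(x')=f(x)+\|x-x'\|$.

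Let $F(z)$ be the maximum of $f$ on cell $z$. It changes by at most 1 between adjacent cells. Fix a level $t$ and put $U=\{F>t\}$. A source $x$ in $U\cup\partial U$ has $f(x)>t-1$, and every transport edge has length at least 1. Consequently,
$$\text{sources in }U\cup\partial U\text{ send only to cells of }U.\tag{11}$$

Let $N_1,N_2,\dots$ be the connected components of the set of cells within $\ell_\infty$-distance $r$ of $\partial U$. Fix $i$, keep the increments of $\mathbf 1_U$ on lattice edges inside $N_i$, and set all other increments to zero.

The boundary edges of any unit square lie in a single component. So these increments sum to zero around every unit square, and they define a function on $\Omega$. Normalize it to agree with $\mathbf 1_U$ on $N_i$. Every cell can reach $N_i$ along edges of zero increment, so this function is the indicator of a set $U_i$. The set $\partial U_i=\partial U\cap N_i$ is linked, and
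$$\mathbf 1_U-\sum_i\mathbf 1_{U_i}\ \text{ is constant}.\tag{12}$$

We claim that (11) also holds for $U_i$. Suppose instead that a source $x$ in a cell $z\in U_i\cup\partial U_i$ sends to a cell $z'\notin U_i$. Take a monotone lattice path from $z$ to $z'$ within distance 2 of the segment $zz'$. The Lipschitz bounds from the two ends of the transport edge show that every cell $v$ on this path satisfies
$$\big|F(v)-f(x)-\|v-z\|/\sqrt K\big|\le3.$$

The path contains a cell $v_0\in\partial U_i$, and $t-1<F(v_0)\le t$. So the initial part of the path, where $\|v-z\|\le\|v_0-z\|-7\sqrt K$, lies outside $U$. The final part, where $\|v-z\|\ge\|v_0-z\|+7\sqrt K$, lies inside $U$. The cells between these parts lie in $N_i$, as do their neighbors on the path. Thus $U_i$ agrees with $U$ along the whole path. This contradicts (11) and proves the claim.

The claim implies $\hat q(U_i)\ge\operatorname{supply}(\partial U_i)$. By (10), $|\partial U_i|<\rho_0$. The bounding box of $N_i$ therefore has side at most $\rho_1=O(r\rho_0)<\ell$. Its complement in $\Omega$ is connected, so $\mathbf 1_{U_i}$ is constant there.

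**Bounding the oscillation.** Suppose $F(z_1)-F(z_0)>6\rho_1+2$, and let $t$ be the midpoint of these two values. Within every bounding box, $|F-t|\le3\rho_1+1$. So neither $z_0$ nor $z_1$ lies in any bounding box. Then (12) gives $\mathbf 1_U(z_0)=\mathbf 1_U(z_1)$, a contradiction. Hence $\operatorname{osc}f\le6\rho_1+3$. ∎

### A.4 Reducing the Precision

We prove Lemma 2.5. Chinese remaindering was used for a related reduction in [7].

Choose a constant number $t\ge3$ of distinct primes $p_1,\dots,p_t$ in $[m^{\gamma/3},2m^{\gamma/3}]$ whose product exceeds $m^{2C+1}$. Put $b=\lceil m^{\gamma/(3t)}\rceil$. Replace each entry of $u$ by its signed base-$b$ digits, and replace the corresponding entry of $v$ by its multiples by powers of $b$. This preserves inner products. The dimension is now $O(d)$, and $\|u\|_1<S$ for an integer $S=O(db)$.

Put $v^{(j)}=\lfloor2Sv/2^j\rfloor$, coordinatewise. Then $\langle u,v^{(j)}\rangle$ differs from $2S\langle u,v\rangle/2^j$ by less than $S$. If $\langle u,v\rangle>0$, the latter quantity lies in $[2S,4S)$ for some $j=O(\log m)$. Therefore $\langle u,v\rangle>0$ if and only if $\langle u,v^{(j)}\rangle=z$ for some such $j$ and some integer $z\in(S,5S)$.

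For each choice of $j$ and $z$, put $u'=(u,1)$ and $v'=(v^{(j)},-z)$. By the Chinese remainder theorem, $\langle u',v'\rangle=0$ if and only if there are integers $k_1,\dots,k_t\in[-S,S]$ with
$$1-\sum_{i=1}^t\big(\langle u',v'\bmod p_i\rangle-k_ip_i\big)^2>0.$$

For fixed $k_1,\dots,k_t$, the left side is the inner product of $u'\otimes u'$ with an integer vector determined by $v'$. These vectors have dimension $O(d^2)$ and entries bounded by $O(S^2m^{2\gamma/3})\le m^\gamma$. The number of choices of $j,z,k_1,\dots,k_t$ is $O(S^{t+1}\log m)\le m^\gamma$. ∎
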